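\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\RR}{\mathbb R}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\RMSE}{\mathrm{RMSE}}

\title{Simultaneous generalized raking:\\ how many estimands can share one set of weights?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized raking reproduces augmented inverse probability weighting with nonnegative weights, but the weights are tailored to the estimand. We determine how many estimands one set of weights can serve. We consider $n$ independent records with data missing at random, sampling and treatment probabilities bounded away from zero, and the treatment-specific means of $p$ arbitrary bounded functions. Suppose that one working model is correct at the missing-data level and one at the treatment level, and that data generated from the working models have bounded density relative to the truth. Then one set of probability weights reproduces all $p$ augmented estimates with maximum error of order $\{\log(1+p/n)/n\}^{1/2}$. The working models may be fixed or estimated uniformly at the root-$n$ rate. The error rate is optimal, and it is negligible relative to $n^{-1/2}$ whenever $p=o(n)$. For fixed working models we obtain two exact worst-case thresholds, with or without the density condition. A substitution estimator can be multiply robust at the root-$n$ rate if and only if $p=O(n)$, and it can also have bias $o(n^{-1/2})$ if and only if $p=o(n)$. For any given countable, uniformly bounded class of estimands, we bound the optimal bias of weighting from above and below by one discrepancy-type quantity, up to logarithmic terms.
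\end{abstract}

\section{Introduction}

Two-phase studies are expensive, and a validated sample is seldom used to answer only one question. Investigators may report treatment effects for many outcomes, subgroups and follow-up times. It is useful to obtain all of these from one weighted data set. The estimates then describe a single probability distribution, so risks lie between zero and one, distribution functions are monotone, and overlapping tables agree.

Augmented inverse probability of coarsening weighting (AIPCW; Robins et al., 1994) is doubly robust for every estimand. However, it estimates a distribution by a signed measure, so its estimates need not be jointly possible. Generalized raking (Deville and S\"arndal, 1992) uses nonnegative weights and is asymptotically equivalent to AIPCW when calibrated on the appropriate influence function (Breslow et al., 2009; Lumley et al., 2011). Bounded doubly robust estimators (Tan, 2010) and targeted maximum likelihood estimators (TMLE; van der Laan and Rubin, 2006; Qiu et al., 2026) have a similar purpose. These results concern a target of fixed dimension.

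Williamson et al.\ (2026) showed that the choice of target matters. Marginalizing a raked regression requires a correct outcome model. Their marginal generalized raking estimator instead rakes on the influence function of the marginal estimand and includes augmented inverse probability of treatment weighting (AIPTW). It is multiply robust: one correct model is needed at the missing-data level and one at the treatment level. This leaves two questions. The first is whether the weights must be recomputed for each new estimand. The second is whether multiple robustness is compatible with the range guarantee that motivates raking. Their estimator does not itself have that guarantee, since without missing data it reduces to AIPTW.

We answer both questions by finding the limit of the equivalence between weighting and augmentation. For any $p$ bounded estimands, under the positivity and bounded-density conditions stated below, one set of probability weights matches all of the AIPCW-AIPTW estimates to within a constant multiple of
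\begin{equation}\label{eq:rho}
\rho_{n,p}:=\left\{\frac{\log(1+p/n)}{n}\right\}^{1/2}.
\end{equation}
This is of order $\sqrt p/n$ for $p\le n$. We need no condition on eigenvalues, leverage, sparsity or smoothness of the estimands. Thus $o(n)$ estimands can share their weights at no first-order cost. Conversely, no substitution estimator can guarantee this for a number of estimands proportional to $n$. The converse covers imputation and TMLE as well as weighting.

Approximately balancing weights (Zubizarreta, 2015) are the closest existing construction. The standard bound on their maximum imbalance over many covariates is of order $(\log p/n)^{1/2}$ (Athey et al., 2018), which is never negligible on the root-$n$ scale. Wang and Zubizarreta (2020) prove efficiency with a growing number of constraints, under conditions on the basis and with both nuisance functions well approximated. Cho et al.\ (2024) debias one plug-in distribution for many parameters, under consistency and Donsker conditions for each fixed parameter. Our results are uniform over a growing list of estimands and allow two of the four working models to be wrong.

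The argument rests on a geometric fact. For any distribution on $[-1,1]^p$, the expected $\ell_\infty$ distance from its mean to the convex hull of $n$ independent draws is $O(\rho_{n,p})$. This is the rate in the discrepancy theorem of Spencer (1985), divided by $n$. Earlier work on random convex hulls includes Hayakawa et al.\ (2023) and Hayakawa (2026), who obtains a bound of order $p/n$ for vectors bounded in norm. Neumayer et al.\ (2026) study positive quadrature on random nodes, and Smirnov and Vershynin (2026) relate random samples to low-discrepancy sets.

Section~\ref{sec:sgr} introduces the estimator and gives the upper bounds. Section~\ref{sec:limits} gives the lower bounds and treats general classes of estimands. Section~\ref{sec:concl} concludes. All proofs are in the Supplementary Material.

\section{Generalized raking for many marginal estimands}\label{sec:sgr}

\subsection{Data structure and notation}

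The ideal record $D$ contains confounders $L$, a binary treatment $X$, an outcome $Y$, and possibly auxiliary variables. A part $V$ of $D$ is always observed, and $R$ indicates whether all of $D$ is observed. We have $n\ge2$ independent copies of $O=(V,R,RD)$, with $R$ independent of $D$ given $V$. Write $U=(L,Y)$. The four nuisance functions are
\begin{align*}
\pi(v)&=P(R=1\mid V=v), & \kappa(\cdot\mid v)&=\text{the law of $D$ given $V=v$},\\
g(l)&=P(X=1\mid L=l), & Q(\cdot\mid l)&=\text{the law of $Y$ given $X=1$, $L=l$}.
\end{align*}
Nonrandom working models for them are denoted by $\tilde\pi,\tilde\kappa,\tilde g,\tilde Q$. When the models are fitted to the data, these symbols denote their limits.

For a signed measure $M$ we write $Mf=\int f\,dM$, and $|M|$ is its total variation measure. The point mass at $u$ is $\delta_u$, and $x_+=\max(x,0)$. Constants $c,C>0$ may change from line to line.

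\subsection{Target estimands}

Let $\nu(dl,dy)=P(L\in dl)\,Q(dy\mid l)$. Under the usual causal assumptions, $\nu$ is the law of $(L,Y(1))$. Our estimands are $\nu f$ for $f\in\F$, where $\F$ is a class of measurable functions with values in $[-1,1]$ that contains the constant $1$. Until Section~\ref{sec:classes}, $\F$ has at most $p$ elements. It may depend on $n$.

For a binary outcome, $f(l,y)=y$ gives the treatment-specific risk. The pair $yI(l\in S)$ and $I(l\in S)$ gives the risk in a subgroup $S$. The control arm is handled by exchanging the treatment labels. Risk differences and relative risks are then functions of these means.

Let $\tilde Q_l=\delta_l\otimes\tilde Q(\cdot\mid l)$. Define signed measures on the values of $U$ by
\begin{align}
\varphi_D&=\frac{X}{\tilde g(L)}\,\delta_U+\Big\{1-\frac{X}{\tilde g(L)}\Big\}\tilde Q_L,\notag\\
M&=\frac{R}{\tilde\pi(V)}\,\varphi_D+\Big\{1-\frac{R}{\tilde\pi(V)}\Big\}\int\varphi_{d'}\,\tilde\kappa(dd'\mid V).\label{eq:M}
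\end{align}
With $T=n^{-1}\sum_iM_i$, the AIPCW-AIPTW estimator of $\nu f$ is $Tf$. Note that $T1=1$. When all four models are correct, $Mf-\nu f$ is the nonparametric efficient influence function. The four parts of $M$ are carried by the nonnegative measures
\[
N^1=RX\delta_U,\quad N^2=R\tilde Q_L,\quad N^3=\int x'\delta_{u'}\,\tilde\kappa(dd'\mid V),\quad N^4=\int\tilde Q_{l'}\,\tilde\kappa(dd'\mid V),
\]
where $x',u',l'$ are the components of $d'$. Let $N=N^1+N^2+N^3+N^4$.

A \textit{substitution procedure} maps $\F$, the working models and the data to a probability measure $\nu_n$ on the values of $U$, and estimates every $\nu f$ by $\nu_nf$. It may be randomized. It is a \textit{weighting procedure} if $\nu_n$ is supported on the complete treated records $\{U_i:R_iX_i=1\}$. We allow $\nu_n=0$ when there is no such record.

\subsection{Simultaneous generalized raking}

Algorithm~\ref{alg:sgr} defines \textit{simultaneous generalized raking} (SGR). It calibrates the functions $f$ themselves to their augmented estimates. Exact calibration may be infeasible, so the algorithm first finds the smallest feasible tolerance. For finite $\F$, step 3 is a linear program and step 4 is a convex program. There is no tuning parameter.

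\begin{algorithm}[ht]
\caption{Simultaneous generalized raking for the class $\F$}\label{alg:sgr}
\begin{algorithmic}[1]
\State fit working models $\pi_n,\kappa_n,g_n,Q_n$;
\State compute $T_nf$ for $f\in\F$, where $T_n$ is $T$ evaluated at the fitted models;
\State over probability vectors $w$ on $\{i:R_iX_i=1\}$, find the minimum $\tau_n$ of
\[
\operatorname{imb}(w)=\sup_{f\in\F}\Big|\sum_iw_if(U_i)-T_nf\Big|;
\]
\State among those $w$ with $\operatorname{imb}(w)\le\tau_n+1/n$, minimize $\sum_iw_i\log(w_i/w_i^0)$, where $w_i^0\propto\{\pi_n(V_i)g_n(L_i)\}^{-1}$;
\State return $\nu_n=\sum_iw_i\delta_{U_i}$.
\end{algorithmic}
\end{algorithm}

We use the following assumptions:
\begin{itemize}
\item[(A1)] \textit{(positivity)} $\pi,\tilde\pi,g,\tilde g$ take values in $[\epsilon,1]$, where $\epsilon>0$;
\item[(A2)] \textit{(missing-data level)} $\tilde\pi=\pi$ or $\tilde\kappa=\kappa$;
\item[(A3)] \textit{(treatment level)} $\tilde g=g$ or $\tilde Q=Q$;
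\item[(A4)] \textit{(bounded density of imputed data)} $EN\le B\nu$ as measures, where $B\ge1$.
\end{itemize}
If $\tilde\kappa\le B_0\kappa$ and $\tilde Q\le B_0Q$, then (A4) holds with $B=(1+B_0)^2$. It therefore holds for any working models on the correct categories when $Y$ and the phase 2 variables are categorical with conditional probabilities bounded below. We measure the distance from the fitted models to their limits by
\[
e_n=\|\pi_n-\tilde\pi\|_\infty+\|g_n-\tilde g\|_\infty+\sup_vd_H\{\kappa_n(\cdot\mid v),\tilde\kappa(\cdot\mid v)\}+\sup_ld_H\{Q_n(\cdot\mid l),\tilde Q(\cdot\mid l)\},
\]
where $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{theorem}\label{thm:equiv}
Suppose that (A1)--(A4) hold and that $\pi_n$ and $g_n$ take values in $[\epsilon,1]$. For every $t\ge1$, with probability at least $1-6e^{-t}$, the SGR estimator satisfies
\[
\sup_{f\in\F}|\nu_nf-T_nf|\le C\Big(\rho_{n,p}+\frac tn+e_n^2\Big).
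\]
The constant $C$ depends only on $\epsilon$ and $B$.
\end{theorem}

The models may be fitted to the same data that are weighted. Parametric models that are Lipschitz in their parameters for the distances above, with root-$n$ convergent parameter estimates, have $e_n^2=O_P(1/n)$. More generally, if $p=o(n)$ and $e_n=o_P(n^{-1/4})$, then
\[
\sup_{f\in\F}\sqrt n\,|\nu_nf-T_nf|\to_P0 .
\]
In that case SGR inherits any limit distribution of $\sqrt n(T_nf-\nu f)$, and any standard error that is valid for $T_nf$. It is efficient whenever $T_nf$ is.

\subsection{Removing the density condition}

Equivalence to $T$ needs some condition like (A4), even for one estimand. Suppose that no data are missing, $Y=0$, $\tilde g=g=1/2$, and $\tilde Q$ has mean $1/2$. The augmented estimate of the risk is then $n^{-1}\sum_i(1/2-X_i)$. With probability bounded away from zero it is below $-n^{-1/2}$, and no probability measure can match it.

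Multiple robustness does not need (A4). If the data show that (A4) fails because of the outcome model, then that model is wrong, and (A3) implies that the propensity model is right. The outcome augmentation can then be dropped. The same reasoning applies at the missing-data level. Section~\ref{sec:pf2} turns this into a procedure.

\begin{theorem}\label{thm:nodom}
Suppose that the working models are fixed and that (A1)--(A3) hold. There is a weighting procedure, depending on $\epsilon$, such that for every $f\in\F$,
\[
|E\nu_nf-\nu f|\le C\Big(\rho_{n,p}+\frac{\log n}{n}\Big),\qquad
\{E(\nu_nf-\nu f)^2\}^{1/2}\le C\big(n^{-1/2}+\rho_{n,p}\big).
\]
If $\tilde\kappa=\kappa$ and $\tilde Q=Q$, then also $E\sup_{f\in\F}|\nu_nf-Tf|\le C(\rho_{n,p}+n^{-1}\log n)$. The constant $C$ depends only on $\epsilon$.
\end{theorem}

\section{Limits of substitution estimators}\label{sec:limits}

\subsection{The number of estimands}

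In this section the working models are fixed. For a substitution procedure, let $\Bias_n(p)$ and $\RMSE_n(p)$ be the suprema of $|E\nu_nf-\nu f|$ and $\{E(\nu_nf-\nu f)^2\}^{1/2}$. The suprema range over finite sample spaces, classes $\F$ with at most $p$ elements, $f\in\F$, and all laws and working models that satisfy (A1)--(A4) with $\epsilon=1/3$ and $B=9$.

The supremum over $f$ is outside the expectation, so these criteria contain no penalty for multiple comparisons. In particular, the signed estimator $T$ has zero bias and root mean squared error $O(n^{-1/2})$ for every $p$. Any dependence on $p$ is the cost of reporting a probability distribution.

\begin{theorem}\label{thm:lower}
The following statements hold for every substitution procedure, with constants that do not depend on the procedure.
\begin{itemize}
\item[(a)] There are $c,C,n_0>0$ such that $\RMSE_n(p)\ge c\min(1,\rho_{n,p})$ whenever $p\ge Cn$ and $n\ge n_0$.
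\item[(b)] For all $a,K>0$ there are $c,n_0>0$ such that, if $p\ge an$, $n\ge n_0$ and $\RMSE_n(p)\le Kn^{-1/2}$, then $\Bias_n(p)\ge cn^{-1/2}$.
\end{itemize}
\end{theorem}

The proof uses a simple study. A binary outcome is missing at random, there is one categorical covariate, and each estimand contrasts the frequency of events in two subgroups. Combining Theorem~\ref{thm:nodom} with Theorem~\ref{thm:lower}, applied along subsequences, gives the two thresholds.

\begin{corollary}
Let $p=p_n$. A substitution procedure with $\RMSE_n(p)=O(n^{-1/2})$ exists if and only if $p=O(n)$. One that also has $\Bias_n(p)=o(n^{-1/2})$ exists if and only if $p=o(n)$. Both statements remain true if (A4) is omitted from the definitions, or if only weighting procedures are allowed.
\end{corollary}

\subsection{General classes of estimands}\label{sec:classes}

A particular class can be much easier than its size suggests. For a countable class $\F$, define
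\begin{equation}\label{eq:Gamma}
\Gamma_n(\F)=\max_{2\le k\le n}\ \sup_{u_1,\dots,u_k}\ k\min_{a\in\RR^k:\,\|a\|_1=1}\ \sup_{f\in\F}\Big|\sum_{i=1}^ka_if(u_i)\Big| .
\end{equation}
Taking $a_i=\pm1/k$ shows that $\Gamma_n(\F)$ is at most the largest combinatorial discrepancy of $\F$ on $n$ or fewer points.

\begin{theorem}\label{thm:class}
Let $\F$ be any countable class of measurable functions into $[-1,1]$ that contains $1$.
\begin{itemize}
\item[(a)] Theorems~\ref{thm:equiv} and~\ref{thm:nodom} hold with $\rho_{n,p}$ replaced by $\{1+\Gamma_n(\F)\}(\log n)^3/n$.
\item[(b)] For every weighting procedure, the supremum of $|E\nu_nf-\nu f|$ is at least $\Gamma_n(\F)/(240n)$. The supremum is over $f\in\F$ and over all choices of phase 1 variables, laws and fixed working models satisfying (A1)--(A4) with $\epsilon=1/3$ and $B=9$.
\end{itemize}
\end{theorem}

We give three examples.

First, let $\F$ consist of the rows of a $k\times k$ Sylvester--Hadamard matrix $H$, where $2\le k\le n$. Since $\|Ha\|_\infty\ge\|a\|_2\ge k^{-1/2}\|a\|_1$, we have $\Gamma_n(\F)\ge\sqrt k$. Every weighting procedure therefore has $\Bias_n(p)\ge c\min(n,p)^{1/2}/n$ for $p\ge2$. Together with Theorem~\ref{thm:lower}(a), this shows that the order of $\rho_{n,p}$ in Theorem~\ref{thm:equiv} cannot be improved anywhere in the range $2\le p\le e^n$.

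Second, let $\F$ contain the indicators of all unions of $k\ge2$ strata. The minimum in \eqref{eq:Gamma} is zero if two points share a stratum, and lies in $[1/2,1]$ otherwise. Thus $\Gamma_n(\F)\asymp\min(k,n)$. All $2^k$ estimands can share their weights with negligible bias if $k=o(\sqrt n/\log^3n)$, and they cannot if $k\ge c\sqrt n$.

Third, let $\F$ be dense in the bounded Lipschitz ball on $[0,1]^d$. Among any $k$ points, two are within $Ck^{-1/d}$ of each other. Conversely, every pattern of values $\pm ck^{-1/d}$ on a grid of $k$ points can be interpolated. Thus $\Gamma_n(\F)\asymp n^{1-1/d}$, and worst-case bias $o(n^{-1/2})$ is attainable by weighting exactly when $d=1$.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A4), the equivalence between nonnegative weighting and augmentation extends from one bounded estimand to any $o(n)$ of them, through both the missing-data and treatment levels. Within this range, a single weighted data set gives estimates that are multiply robust, locally efficient and jointly possible. In the worst case, no method that reports a probability distribution can go further.

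The results have limits. The phase 2 fraction is bounded away from zero. The weights use the outcomes, and the guarantees apply to estimands listed in advance. The integrals over the working models are taken to be exact. Theorem~\ref{thm:nodom} is proved for fixed working models, and its preliminary checks are not convex programs. Finally, the bounds in Theorem~\ref{thm:class} differ by logarithmic terms, and its lower bound applies to weighting procedures only.

\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Let $\HH$ be the convex hull of $\F\cup(-\F)$. It is separable in the uniform norm, so the suprema below are measurable. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. For $0<\delta\le1$, define
\[
\Phi_n(\delta)=\max_{k\le n}\ \sup_{u_1,\dots,u_k}E\sup_{h\in\HH}\sum_{i=1}^k\{\xi_ih(u_i)-\delta|h(u_i)|\}.
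\]
This is a version of the offset Rademacher complexity of Liang et al.\ (2015), with an absolute value in place of the square.

\section{Bounds on the offset complexity}

\subsection{Finite classes}

We use three published facts about independent standard Gaussian vectors $G,G'$ in $\RR^n$. If $F:\RR^n\to\RR$ is $\ell$-Lipschitz, then
\[
\operatorname{var}F(G)\le E\|\nabla F(G)\|_2^2,\qquad P\{|F(G)-EF(G)|\ge t\}\le2e^{-t^2/(2\ell^2)} .
\]
These are the Gaussian Poincar\'e and concentration inequalities (Boucheron et al., 2013, Chapters 3 and 5). If $x:\RR^n\to\RR^n$ is Lipschitz with Jacobian $J$ and $\Psi$ is convex, the Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2) gives
\begin{equation}\label{eq:MP}
E\Psi\{x(G)-Ex(G)\}\le E\Psi\{2J(G)G'\}.
\end{equation}
The published constant is $1.57\ldots$ in place of $2$. Enlarging it increases the right side, by Jensen's inequality.

For a matrix $A\in[-1,1]^{p\times n}$, define the convex function
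\[
\Psi_{A,\delta}(x)=\min_{\|u\|_\infty\le\delta}\|A(x-u)\|_\infty=\max_{\|\lambda\|_1\le1}\big\{\langle A^\top\lambda,x\rangle-\delta\|A^\top\lambda\|_1\big\}.
\]
The two expressions agree by the minimax theorem. Fix $p$, and put
\[
\omega(s,\delta)=\Big[s\log\Big\{e+\frac{p}{s\delta^2}\Big\}\Big]^{1/2},\qquad\omega(0,\delta)=0 .
\]
This function is concave and nondecreasing in $s\ge0$.

\begin{lemma}\label{lem:gauss}
For $0<\delta\le1$, we have $E\Psi_{A,\delta}(G)\le\min\{9\,\omega(n,\delta),\ 50\sqrt p/\delta\}$.
\end{lemma}

The proof starts by projecting $G$ onto a discrepancy polytope, an idea due to Rothvoss (2017). The correction is small in most coordinates. Inequality \eqref{eq:MP} lets us replace its few large coordinates by a fresh Gaussian vector and repeat the argument.

\begin{proof}
Let $m(n,\delta)$ be the supremum of $E\Psi_{A,\delta}(G)$ over $A$, with $m(0,\delta)=0$.

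\textit{Step 1: a recursion.} For $t\ge0$, let $P_t$ be the Euclidean projection onto $\{z:\|Az\|_\infty\le t\}$. Put $y=G-P_tG$, and define
\[
x_i=\operatorname{sign}(y_i)(|y_i|-\delta/2)_+,\qquad S=\{i:|y_i|>\delta/2\}.
\]
Each of $P_tG$, $y$ and $x$ is an odd $1$-Lipschitz function of $G$, and so has mean zero. Since $G=P_tG+(y-x)+x$ and $\|y-x\|_\infty\le\delta/2$,
\[
\Psi_{A,\delta}(G)\le t+\Psi_{A,\delta/2}(x).
\]
The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence the Jacobian $J$ of $x$ almost surely has zero rows outside $S$, and its operator norm is at most one. Given $G$, the vector $JG'$ is therefore Gaussian, supported on $S$, with covariance at most the identity on $S$.

Adding an independent Gaussian vector to make this covariance equal to the identity on $S$ can only increase the expectation of a convex function. Restricting $u$ to be supported on $S$ can only increase $\Psi$. Also $\Psi_{A,\delta/2}(2z)=2\Psi_{A,\delta/4}(z)$. Thus \eqref{eq:MP} gives
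\begin{equation}\label{eq:rec}
E\Psi_{A,\delta}(G)\le t+2E\,m(|S|,\delta/4),\qquad E|S|\le4E\|y\|_2^2/\delta^2 .
\end{equation}

\textit{Step 2: the size of $y$.} Let $t>0$, and let $a_1,\dots,a_p$ be the rows of $A$. The points whose projection lies in the relative interior of a given face form a convex set. There are finitely many such sets, so $G$ is almost surely interior to one of them. There $P_t$ is the projection onto the affine hull of the face. The Jacobian of $y$ is then the orthogonal projection onto the span of the rows with $|\langle a_j,P_tG\rangle|=t$. Its squared Frobenius norm is at most the number of these rows.

Each $\langle a_j,P_tG\rangle$ has mean zero and is $\sqrt n$-Lipschitz. The Poincar\'e and concentration inequalities now give
\[
E\|y\|_2^2\le\sum_{j=1}^pP\{|\langle a_j,P_tG\rangle|\ge t\}\le2p\,e^{-t^2/(2n)} .
\]

\textit{Step 3: solving the recursion.} Fix $n_0$. Let $K$ be the supremum of $m(n,\delta)/\omega(n,\delta)$ over $1\le n\le n_0$ and $0<\delta\le1$. It is finite, because $m(n,\delta)\le n$ and $\omega(n,\delta)\ge1$. Put $z=p/(n\delta^2)$ and take $t^2=2n\log(1+2048z)$. Then $E|S|\le n/256$. The inequality $\log(e+bz)\le(1+\log b)\log(e+z)$, valid for $b\ge1$, gives
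\[
t\le4.2\,\omega(n,\delta),\qquad\omega(n/256,\delta/4)\le\omega(n,\delta)/4 .
\]
By \eqref{eq:rec} and concavity, $K\le4.2+K/2$. Hence $K\le9$ for every $n_0$, which is the first bound.

For the second bound take $t=0$. Then $y$ is the projection of $G$ onto the row space of $A$, so $E\|y\|_2^2\le p$. By \eqref{eq:rec} and the first bound,
\[
E\Psi_{A,\delta}(G)\le18\,\omega(4p/\delta^2,\delta/4)=36\{\log(e+4)\}^{1/2}\sqrt p/\delta\le50\sqrt p/\delta .\qedhere
\]
\end{proof}

Apply the lemma to the matrix with entries $f(u_i)$, $f\in\F$. Conditioning on the signs of $G$ and using $E|G_1|\ge1/2$, Jensen's inequality gives $E\Psi_{A,\delta}(\xi)\le E\Psi_{A,\delta}(2G)=2E\Psi_{A,\delta/2}(G)$. We use the second bound of the lemma for $p\le n$ and the first for $p>n$, and obtain
\begin{equation}\label{eq:Phifinite}
\Phi_n(\delta)\le C_\delta\,n\rho_{n,p}\qquad\text{if }|\F|\le p .
\end{equation}

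\subsection{General classes}

A set $\mathcal T\subset[-1,1]^k$ \textit{shatters} a set of coordinates $S$ at margin $\theta$ if there are levels $c_i$ with the following property. For every sign pattern $\sigma$, some $h\in\mathcal T$ has $\sigma_i(h_i-c_i)\ge\theta$ for all $i\in S$. We use the covering bound of Alon et al.\ (1997). There are universal $c,C>0$ such that, for $0<\theta\le1$, the set $\mathcal T$ has an $\ell_\infty$ net of radius $\theta$ whose log-cardinality is at most $C(1+d)\log^2(2k/\theta)$. Here $d$ is the size of the largest set shattered at margin $c\theta$.

\begin{lemma}\label{lem:class}
$\Phi_n(\delta)\le C_\delta\{1+\Gamma_n(\F)\}\log^3n$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the restriction of $\HH$ to $k\le n$ points. Suppose that it shatters $S$ at margin $\theta$, with $|S|\ge2$. Half the difference of the witnesses for $\sigma$ and $-\sigma$ belongs to $\mathcal T$ and satisfies $\sigma_ih_i\ge\theta$ on $S$. Hence $\sup_{f\in\F}|\sum_{i\in S}a_if(u_i)|\ge\theta\|a\|_1$ for all $a\in\RR^S$. It follows that $|S|\le\Gamma_n(\F)/\theta$.

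Put $\gamma=\delta/4$. For $s\in[1/n,1]$ we may therefore choose nets $\mathcal N_s$ of radius at most $\gamma s$, constant on dyadic intervals of $s$, with
\[
\log|\mathcal N_s|\le C_\delta\{1+\Gamma_n(\F)\}(\log n)^2/s .
\]
Let $Z_s=\max_{h'\in\mathcal N_s}\sum_{i:h'_i>s}(\xi_i-\gamma)$. Since $Ee^{2\gamma(\xi_i-\gamma)}\le1$, we have $EZ_s\le\log|\mathcal N_s|/(2\gamma)$. Comparing $h\in\mathcal T$ with its nearest net point gives
\[
\sum_i\xi_iI(h_i>s)\le Z_s+\gamma\,\#\{i:h_i>(1-\gamma)s\}+\#\{i:|h_i-s|\le\gamma s\}.
\]
The last two terms integrate over $s>0$ to
\[
\Big(\frac{\gamma}{1-\gamma}+\frac{2\gamma}{1-\gamma^2}\Big)\sum_i(h_i)_+\le\delta\sum_i(h_i)_+ .
\]
The integral of the left side over $0<s<1/n$ is at most one. Therefore
\[
\sup_{h\in\mathcal T}\sum_i(\xi_i-\delta)(h_i)_+\le1+\int_{1/n}^1Z_s\,ds .
\]
Take expectations. The negative parts satisfy the same bound, by the symmetry of $\mathcal T$ and of $\xi$.
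\end{proof}

\section{Proofs of the upper bounds}

In this section $\rho$ denotes either $\rho_{n,p}$ or $\{1+\Gamma_n(\F)\}(\log n)^3/n$. In both cases $\rho\ge c/n$, and $\Phi_n(\delta)\le C_\delta n\rho$ by \eqref{eq:Phifinite} or Lemma~\ref{lem:class}. The proofs of Theorems~\ref{thm:equiv} and~\ref{thm:nodom} therefore also prove Theorem~\ref{thm:class}(a). A bar denotes an average over the sample.

\subsection{A relative deviation inequality}

The next lemma uses the localization argument of Bartlett et al.\ (2005).

\begin{lemma}\label{lem:ratio}
Let $W_1,\dots,W_n$ be independent copies of a random signed measure $W$ with $|W|1\le1$. Let $\psi(x)$ be $x$, $x_+$ or $|x|$. For $0<\gamma\le1$ and $t\ge1$, with probability at least $1-2e^{-t}$,
\[
|(\bar W-EW)\psi(h)|\le\gamma\,E|W||h|+C_\gamma(\rho+t/n)\qquad\text{for all }h\in\HH .
\]
\end{lemma}

\begin{proof}
Let $\HH_r=\{h\in\HH:nE|W||h|\le r\}$, and put $Z^\pm=\sup_{\HH_r}\pm n(\bar W-EW)\psi(h)$.

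Given $W_i$, with probability $|W_i|1$ draw $U_i'$ from the normalized measure $|W_i|$, and let $\zeta_i$ be the sign of $W_i$ at $U'_i$. Otherwise set $\zeta_i=0$. Then
\[
W_i\psi(h)=E[\zeta_i\psi\{h(U_i')\}\mid W_i],\qquad E|\zeta_ih(U_i')|=E|W||h| .
\]
Let $\Delta=E\sup_{\HH_r}\sum_i\xi_i|\zeta_i|h(U_i')$. The contraction inequality (Ledoux and Talagrand, 1991, Section 4.2) states that $E\sup_z\sum_i\xi_i\psi(z_i)\le E\sup_z\sum_i\xi_iz_i$ over any bounded set of vectors $z$. Together with symmetrization and Jensen's inequality, it gives
\[
EZ^\pm\le2\Delta,\qquad E\sup_{\HH_r}\sum_i|\zeta_ih(U_i')|\le r+2\Delta .
\]
Apply the definition of $\Phi_n$ to the points with $\zeta_i\ne0$. This gives $\Delta\le\Phi_n(\gamma/8)+(\gamma/8)(r+2\Delta)$, and hence $EZ^\pm\le3\Phi_n(\gamma/8)+\gamma r/3$.

For $h\in\HH_r$, the centered summands are bounded by $2$ and their variances sum to at most $r$. Talagrand's inequality (Bousquet, 2002) gives $Z^\pm\le2EZ^\pm+C(\sqrt{rt}+t)$, each with probability at least $1-e^{-t}$. For $r=C_\gamma(n\rho+t)$ with $C_\gamma$ large, this bound is at most $\gamma r$. That proves the claim on $\HH_r$. Any other $h\in\HH$ can be scaled down so that $nE|W||h|=r$, and the claim follows from the positive homogeneity of $\psi$.
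\end{proof}

\subsection{From a signed measure to weights}

\begin{lemma}\label{lem:weights}
Let $(N_i^1,M_i,N_i)$ be independent and identically distributed. Suppose that $N_i^1=I_i\delta_{U_i}$ with $I_i\in\{0,1\}$, that $M_i$ is a signed measure, and that $N_i$ is a nonnegative measure of mass at most $4$. Suppose also that, for some $s\ge0$,
\[
\epsilon^2\nu\le EN^1\le\nu,\qquad EM=\nu,\qquad|M|\le\epsilon^{-2}N,\qquad EN|h|\le B\nu|h|+s\quad(h\in\HH).
\]
For $t\ge1$, the following holds with probability at least $1-6e^{-t}$. For every signed measure $T'$ and every $s'\ge0$ such that
\begin{equation}\label{eq:near}
T'h\le\bar Mh+\frac{\bar N|h|}{8B}+s'\qquad(h\in\HH),
\end{equation}
there is $w\in[0,2\epsilon^{-2}]^n$ with
\[
\sup_{f\in\F}\Big|\frac1n\sum_iw_iI_if(U_i)-T'f\Big|\le C(\rho+t/n+s)+s' .
\]
The constant $C$ depends only on $\epsilon$ and $B$.
\end{lemma}

\begin{proof}
The box of weights is compact and convex, and $\HH$ is convex and symmetric. By the minimax theorem, the smallest imbalance equals
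\[
\sup_{h\in\HH}\min_w\Big\{T'h-\frac1n\sum_iw_iI_ih(U_i)\Big\}=\sup_{h\in\HH}\big(T'h-2\epsilon^{-2}\bar N^1h_+\big).
\]
Apply Lemma~\ref{lem:ratio} to $\epsilon^2M/4$, $N/4$ and $N^1$, with $\gamma$ small in terms of $\epsilon$ and $B$. Write $a=C(\rho+t/n+s)$. With the stated probability, for all $h\in\HH$,
\[
\bar Mh\le\nu h+\tfrac14\nu|h|+a,\qquad
\frac{\bar N|h|}{8B}\le\tfrac14\nu|h|+a,\qquad
2\epsilon^{-2}\bar N^1h_+\ge2\nu h_+-\tfrac14\nu|h|-a .
\]
Since $\nu h+\frac34\nu|h|-2\nu h_+=-\frac14\nu|h|\le0$, the smallest imbalance is at most $3a+s'$.
\end{proof}

Suppose that $T'1=1$ and that the imbalance is $d<1$. Because $1\in\F$, the weighted measure has mass within $d$ of one. Normalizing it gives probability weights with imbalance at most $2d$. The choice $I_i=1$ and $M_i=N_i=T'=\nu$ now gives the statement about random convex hulls in the Introduction, after integrating the tail bound.

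\subsection{Proof of Theorem 1}

\begin{proof}
We check the conditions of Lemma~\ref{lem:weights} with $s=0$. Missingness at random and (A1) give $\epsilon^2\nu\le EN^1\le\nu$. Also $|M|\le\epsilon^{-2}N$, and $EN\le B\nu$ by (A4). For bounded $f$, write $\kappa\varphi f$ and $\tilde\kappa\varphi f$ for the integrals of $\varphi_{d'}f$ under the two kernels at $V$, and put $Q_l=\delta_l\otimes Q(\cdot\mid l)$. Then
\begin{equation}\label{eq:unbiased}
\begin{aligned}
E(Mf\mid V)&=\tilde\kappa\varphi f+\frac{\pi(V)}{\tilde\pi(V)}(\kappa\varphi f-\tilde\kappa\varphi f),\\
E(\varphi_Df\mid L)&=\tilde Q_Lf+\frac{g(L)}{\tilde g(L)}(Q_Lf-\tilde Q_Lf).
\end{aligned}
\end{equation}
Thus (A2) and (A3) give $EM=\nu$.

Next we verify \eqref{eq:near} for $T_n$. For one record, let $\Pi$ be the joint law of the following draws: $U^2$ from $\tilde Q_L$; independently, $D'$ from $\tilde\kappa(\cdot\mid V)$; and then $U^4$ from $\tilde Q_{L'}$. Put $U^1=U$ and $U^3=(L',Y')$, and let $(I^1,I^2,I^3,I^4)=(RX,R,X',1)$. Expanding \eqref{eq:M} gives
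\[
Mh=\int F\,d\Pi,\qquad F=\sum_{a=1}^4c_ah(U^a),
\]
where $c_a$ depends on the working models only through $\tilde\pi$ and $\tilde g$, and $|c_a|\le\epsilon^{-2}I^a$. Let $F_n$ and $\Pi_n$ be the fitted versions, and put $F_0=\sum_aI^a|h(U^a)|\le4$. Then
\[
\int F_0\,d\Pi=N|h|,\qquad|F_n|\le\epsilon^{-2}F_0,\qquad|F_n-F|\le Ce_nF_0 .
\]
Changing one kernel at a time shows that $d_H:=d_H(\Pi_n,\Pi)\le2e_n$. We have
\[
d\Pi_n-d\Pi=2\sqrt{d\Pi}\,(\sqrt{d\Pi_n}-\sqrt{d\Pi})+(\sqrt{d\Pi_n}-\sqrt{d\Pi})^2 .
\]
The Cauchy--Schwarz inequality therefore gives
\begin{align*}
\Big|\int F_n\,d\Pi_n-\int F\,d\Pi\Big|
&\le Ce_nN|h|+2d_H\Big(\int F_n^2\,d\Pi\Big)^{1/2}+\|F_n\|_\infty d_H^2\\
&\le Ce_n(N|h|)^{1/2}+Ce_n^2\le\frac{N|h|}{8B}+Ce_n^2 .
\end{align*}
This holds for every record and every realization of the fitted models. Averaging gives \eqref{eq:near} with $s'=Ce_n^2$.

Lemma~\ref{lem:weights} now yields weights with imbalance $d\le C(\rho+t/n+e_n^2)$. If $d<1$, then $\tau_n\le2d$ by normalization, and step 4 of the algorithm adds at most $1/n$. If $d\ge1$, which includes the case of no complete treated record, the result follows from $|\nu_nf-T_nf|\le1+4\epsilon^{-2}$.
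\end{proof}

\subsection{Proof of Theorem 2}\label{sec:pf2}

\begin{proof}
Split the sample into two halves whose sizes differ by at most one. Since $\Phi_n$ is nondecreasing in $n$, Lemmas~\ref{lem:ratio} and~\ref{lem:weights} apply to each half with the same $\rho$ and larger constants.

\textit{Step 1: checking the working models.} In this step, bars refer to the first half. By Lemma~\ref{lem:ratio} with $t=2\log n$, there is an event $\mathcal E$ of probability at least $1-8n^{-2}$ on which
\[
\big|\bar N^a|h|-EN^a|h|\big|\le\tfrac12EN^a|h|+s_0\qquad(h\in\HH,\ a=1,\dots,4),
\]
where $s_0=C(\rho+n^{-1}\log n)$. Put $s=4\epsilon^{-2}s_0$. We may assume $s\le1$, since otherwise the theorem is trivial. Write $a\preceq b$ if
\[
\bar N^a|h|\le3\epsilon^{-2}\bar N^b|h|+s\qquad\text{for all }h\in\HH .
\]
On $\mathcal E$, the inequality $EN^a\le\epsilon^{-2}EN^b$ implies $a\preceq b$. Conversely, on $\mathcal E$, the relation $a\preceq b$ implies
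\begin{equation}\label{eq:conv}
EN^a|h|\le9\epsilon^{-2}EN^b|h|+Cs\qquad(h\in\HH).
\end{equation}

Let $\alpha=I(2\preceq1)$ and $\beta=I(3\preceq1\text{ and }4\preceq2)$. If $\tilde Q=Q$, then $EN^2\le\nu\le\epsilon^{-2}EN^1$, so $\alpha=1$ on $\mathcal E$. If $\tilde\kappa=\kappa$, then $EN^3\le\epsilon^{-1}EN^1$ and $EN^4\le\epsilon^{-1}EN^2$, so $\beta=1$ on $\mathcal E$. By (A2) and (A3), it follows that on $\mathcal E$, $\alpha=0$ implies $\tilde g=g$ and $\beta=0$ implies $\tilde\pi=\pi$.

\textit{Step 2: weighting the second half.} Condition on the first half, and suppose that $\mathcal E$ holds. Define $M^*$ by \eqref{eq:M} with $\alpha\tilde Q$ and $\beta\tilde\kappa$ in place of $\tilde Q$ and $\tilde\kappa$. The identities \eqref{eq:unbiased} remain valid with these replacements, so $EM^*=\nu$. Moreover,
\[
|M^*|\le\epsilon^{-2}N^*,\qquad N^*=N^1+\alpha N^2+\beta N^3+\alpha\beta N^4,
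\]
and \eqref{eq:conv} gives $EN^*|h|\le C\nu|h|+Cs$ for $h\in\HH$.

Let $T^*$ be the average of $M^*$ over the second half. Among the weighted measures on that half allowed in Lemma~\ref{lem:weights}, let $\mu$ minimize $d=\sup_{f\in\F}|\mu f-T^*f|$. Integrating the tail bound of the lemma gives $Ed^2\le Cs^2$. Put $\nu^*=\mu/\mu1$. If $\mu=0$, use equal weights on all complete treated records instead.

Fix $f\in\F$, and let $x=\mu(f-\nu f)$, $y=\mu1$ and $z=\nu^*f-\nu f$. The estimator $T^*$ is an unbiased average of bounded terms. Therefore
\[
|Ex|\le Cs,\qquad Ex^2+E(1-y)^2\le C(n^{-1}+s^2).
\]
Since $x=yz$, we have
\[
z=x+(1-y)z=x+(1-y)x+(1-y)^2z .
\]
As $|z|\le2$, these identities give $Ez^2\le C(n^{-1}+s^2)$ and $|Ez|\le Cs$. If $\alpha=\beta=1$, then $M^*=M$ and $T^*1=1$, so $\sup_{f\in\F}|\nu^*f-T^*f|\le2d$.

\textit{Step 3: combining the halves.} All errors are bounded, so the complement of $\mathcal E$ contributes $O(n^{-2})$ to each expectation. Exchange the two halves and average the resulting measures in proportion to the sizes of the halves. The triangle inequality gives the three stated bounds.
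\end{proof}

\section{Proofs of the lower bounds}

In both constructions, $X$ is a fair coin independent of $(L,Y,R)$, and $\tilde g=g=1/2$. Thus (A3) holds and $\nu$ is the law of $(L,Y)$.

\subsection{Proof of Theorem 3}

Write $r=\RMSE_n(p)$ and $b=\Bias_n(p)$. The theorem follows from the next lemma.

\begin{lemma}\label{lem:lower}
There are universal constants $C_0>0$ and $C_1\ge16$ with the following property. Fix $0<\eta\le1$, and put
\[
m=2n\eta,\qquad\Lambda=p/m,\qquad\delta^2=\min\Big\{\frac1{36},\frac{\log\Lambda}{4C_0m}\Big\}.
\]
If $n\ge n_0(\eta)$, $r\le\eta$ and $\Lambda\ge C_1(1+n^2r^2/p)^4$, then $b\ge\eta\delta/8$.
\end{lemma}

We construct two families of laws, one with $\tilde\pi$ correct and one with $\tilde\kappa$ correct. They differ only in the frequency of complete records with $Y=0$. To be unbiased in both, an estimator would have to assign negative mass to $Y=1$ in the strata where such records occur.

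\begin{proof}
We may assume $m\ge1$, so that $\delta\ge cm^{-1/2}$. Let $k$ be the power of two in $(m\sqrt\Lambda/2,\,m\sqrt\Lambda]$. Put $\lambda=m/k$, and note that $\lambda\le2\Lambda^{-1/2}\le1$.

\textit{Step 1: the laws.} Let $L\in\{0,\dots,k\}$, $Y\in\{0,1\}$ and $V=(L,X)$. Take $\tilde\pi=1/2$, and let both $\tilde\kappa$ and $\tilde Q$ generate $Y$ by a fair coin. Apart from $X$, there are three types of record in each stratum: $R=0$; $R=1$ with $Y=1$; and $R=1$ with $Y=0$.

For $\sigma\in\{-1,1\}^k$, define measures $\mu^1_\sigma$ and $\mu^2_\sigma$ as follows. Both give the three types in stratum $0$ the masses $(1-\eta)(\frac12,\frac14,\frac14)$. In stratum $l\ge1$, with $x=\delta\sigma_l$, the masses are
\[
\mu_\sigma^1:\ \frac\eta k\Big(\frac{1-x}2,\frac{1+x}4,\frac{1-3x}4\Big),\qquad
\mu_\sigma^2:\ \frac\eta k\Big(\frac{1-x}2,\frac{1+x}4,\frac{1+x}4\Big).
\]
After normalization these are observed-data laws, and missingness at random determines the corresponding laws $\nu_\sigma^a$.

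In the first family, $\pi=\tilde\pi$ and $P(Y=1\mid L)\in[5/14,7/10]$. In the second, $\kappa=\tilde\kappa$ and $\pi\ge5/12$. In both, $\tilde\kappa\le2\kappa$ and $\tilde Q\le2Q$. Hence (A1)--(A4) hold with $\epsilon=1/3$ and $B=9$. They also hold for the null law obtained by setting $x=0$.

Let $f_\sigma(l,y)=y\sigma_l$, with $\sigma_0=0$, and let $\bar\sigma=k^{-1}\sum_{l\ge1}\sigma_l$. Then
\[
\nu_\sigma^1f_\sigma=\frac{\eta(\bar\sigma+\delta)}{2(1-\eta\delta\bar\sigma)},\qquad\nu_\sigma^2f_\sigma=\frac{\eta\bar\sigma}2 .
\]
Averaging over $\sigma$ and $-\sigma$ gives
\begin{equation}\label{eq:sep}
\tfrac12\sum_\pm\nu^1_{\pm\sigma}f_{\pm\sigma}=\frac{\eta\delta(1+\eta\bar\sigma^2)}{2(1-\eta^2\delta^2\bar\sigma^2)}\ge\frac{\eta\delta}2,\qquad\tfrac12\sum_\pm\nu^2_{\pm\sigma}f_{\pm\sigma}=0 .
\end{equation}
Let $\F$ contain $1$, the functions $f_\sigma$ for the $k$ rows of a Sylvester--Hadamard matrix, and $f_{\sigma^1},\dots,f_{\sigma^q}$ with $q=\lfloor p/2\rfloor$. The vectors $\sigma^j$ are chosen in Step 3. Since $k\le p/4$, we have $|\F|\le p$.

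\textit{Step 2: Poisson sampling.} Draw a Poisson sample with intensity $2n\mu_\sigma^a$. Apply the procedure to $n$ randomly chosen records, and return the zero measure if there are fewer than $n$. The total intensity is at least $5n/3$. This therefore changes each bias and mean squared error by at most $Ce^{-cn}$.

Let $E_0$ denote expectation under the null law. Put $t_l=\nu_n\{(l,1)\}$ for $1\le l\le k$, so that $t_l\ge0$ and $\|t\|_1\le1$. Under the null law, $t_l$ estimates $\eta/(2k)$. Parseval's identity for the Hadamard rows gives the first bound below. The all-ones row gives the second:
\begin{equation}\label{eq:t}
E_0\|t\|_2^2\le C(r^2+\eta^2/m),\qquad E_0\|t\|_1^2\le C\eta^2 .
\end{equation}
Here we used $k\ge m$, $r\le\eta$ and $n\ge n_0(\eta)$.

Let $n_{l0},n_{l1},n_{l2}$ count the three types in stratum $l$, and let $n_l$ be their sum. The likelihood ratio with respect to the null law is $\LL_\sigma^a=\prod_{l=1}^k\ell_l^a(\delta\sigma_l)$, where
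\[
\ell_l^1(x)=e^{\lambda x}(1-x)^{n_{l0}}(1+x)^{n_{l1}}(1-3x)^{n_{l2}},\qquad
\ell_l^2(x)=(1-x)^{n_{l0}}(1+x)^{n_{l1}+n_{l2}} .
\]
The Poisson generating function gives $E_0\ell_l^a(x)\ell_l^a(x')=\exp(c_a\lambda xx')$, with $c_1=3$ and $c_2=1$. It also gives $E_0\ell_l^a(x)^4\le\exp(C_0\lambda x^2)$ for $|x|\le1/6$ and a universal $C_0$. By the choice of $\delta$,
\begin{equation}\label{eq:four}
E_0(\LL_\sigma^a)^4\le\Lambda^{1/4}.
\end{equation}

Define the random vector
\[
v(\sigma)=\tfrac12\,\sigma\,(\LL^1_\sigma-\LL^1_{-\sigma}-\LL^2_\sigma+\LL^2_{-\sigma})\in\RR^k .
\]
We have $\nu_nf_\sigma=\langle t,\sigma\rangle$ and $f_{-\sigma}=-f_\sigma$. Thus \eqref{eq:sep} implies
\begin{equation}\label{eq:need}
E_0\langle t,v(\sigma^j)\rangle\ge\eta\delta/2-2b-Ce^{-cn}\qquad(j=1,\dots,q).
\end{equation}

\textit{Step 3: choosing the estimands.} Let $\bar v$ be the average of $v(\sigma)$ over all sign vectors, and put $z=q^{-1}\sum_jv(\sigma^j)-\bar v$. If the $\sigma^j$ are independent and uniform, then given the data each $z_l$ is an average of $q$ independent centered variables. By \eqref{eq:four}, its overall fourth moment is at most $C\Lambda^{1/4}/q^2$. Hence there is a deterministic choice of the $\sigma^j$, not depending on the procedure, such that
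\[
E_0\|z\|_4^4\le Ck\Lambda^{1/4}/p^2\le C\Lambda^{-5/4}/m .
\]
H\"older's inequality gives $|\langle t,z\rangle|\le\|t\|_1^{1/2}\|t\|_2^{1/2}\|z\|_4$. Using \eqref{eq:t} and the identity $mr^2/\eta^2=4\Lambda n^2r^2/p$, we obtain
\begin{align}
E_0|\langle t,z\rangle|&\le(E_0\|t\|_1)^{1/2}(E_0\|t\|_2^2)^{1/4}(E_0\|z\|_4^4)^{1/4}\notag\\
&\le C\eta\delta\,(1+n^2r^2/p)^{1/4}\Lambda^{-1/16}.\label{eq:z}
\end{align}

\textit{Step 4: using nonnegativity.} Let $\bar\LL^a$ be the average of $\LL_\sigma^a$ over all $\sigma$. The product form of the likelihood gives
\[
\bar v_l=\bar\LL^1\tanh\theta_l^1-\bar\LL^2\tanh\theta_l^2,\qquad\theta_l^a=\frac12\log\frac{\ell_l^a(\delta)}{\ell_l^a(-\delta)} .
\]
Here
\[
\theta_l^1-\theta_l^2=\lambda\delta-n_{l2}(\operatorname{artanh}3\delta+\operatorname{artanh}\delta)\le\lambda\delta,\qquad|\theta_l^2|\le2\delta n_l .
\]
Since $\tanh$ is increasing and $1$-Lipschitz, $\bar v_l\le\lambda\delta\bar\LL^1+2\delta n_l|\bar\LL^1-\bar\LL^2|$. Because $t_l\ge0$ and $\|t\|_1\le1$, it follows that
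\[
\langle t,\bar v\rangle\le\lambda\delta\,\bar\LL^1\|t\|_1+2\delta\,|\bar\LL^1-\bar\LL^2|\max_{1\le l\le k}n_l .
\]

Now $E_0(\bar\LL^a)^2=\cosh(c_a\lambda\delta^2)^k\le\exp\{9m^2\delta^4/(2k)\}$, and
\[
m^2\delta^4/k\le C(\log\Lambda)^2/(m\sqrt\Lambda)\le C/m .
\]
Thus $E_0(\bar\LL^a-1)^2\le C/m$. Each $n_l$ is Poisson with mean $\lambda\le1$, so $E_0\max_ln_l^2\le(\sum_lE_0n_l^4)^{1/2}\le C\sqrt m$. The Cauchy--Schwarz inequality and \eqref{eq:t} give
\begin{equation}\label{eq:vbar}
E_0\langle t,\bar v\rangle\le C\eta\delta\Lambda^{-1/2}+C\delta m^{-1/4}.
\end{equation}

Average \eqref{eq:need} over $j$, and apply \eqref{eq:z} and \eqref{eq:vbar}. This gives
\[
2b\ge\eta\delta\Big\{\frac12-C(1+n^2r^2/p)^{1/4}\Lambda^{-1/16}-\frac{C}{\eta m^{1/4}}-\frac{C\sqrt m\,e^{-cn}}{\eta}\Big\}.
\]
The factor in braces is at least $1/4$ when $C_1$ and $n_0(\eta)$ are large enough.
\end{proof}

\begin{proof}[Proof of Theorem 3]
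For (a), take $\eta=1$ and $p\ge32C_1n$. If $r>\min(1,\sqrt p/n)$, the claim holds because $\rho_{n,p}\le\sqrt p/n$. Otherwise Lemma~\ref{lem:lower} applies, and $r\ge b\ge\delta/8\ge c\min(1,\rho_{n,p})$.

For (b), note that $n^2r^2/p\le K^2/a$. Take $\eta=\min[1,\,a/\{2C_1(1+K^2/a)^4\}]$. For large $n$ we have $r\le\eta$, so the lemma applies. It gives $b\ge c\eta m^{-1/2}\ge c'n^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem 4(b)}

\begin{proof}
Fix $2\le k\le n$ and points $u_1,\dots,u_k$, and let $\theta$ be the inner minimum in \eqref{eq:Gamma}. We may assume that the points are distinct, since otherwise $\theta=0$. Let phase 1 contain a perfect proxy, $V=D=(L,X,Y)$, and take $\tilde\kappa=\kappa$.

Put $a=1/(20n)$. For $\sigma\in\{0,1\}^{k-1}$ and $i<k$, give $u_i$ probability $(2+\sigma_i)a$ and sampling probability $(1+\sigma_i)/(2+\sigma_i)$. Give $u_k$ the remaining mass, which is at least $0.85$, and sampling probability $1/2$. Let $\tilde Q$ be the true outcome law at $\sigma=0$. The ratio of the probability of any point under $\sigma$ to its probability under $0$ lies in $[0.85,1.5]$. Hence $\tilde Q\le2Q$ for every $\sigma$, and (A1)--(A4) hold with the stated constants.

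Fix $i<k$ and all coordinates of $\sigma$ other than $\sigma_i$. Let $t_i=\nu_n\{u_i\}$. Let $b_0$ and $b_1$ be its biases at $\sigma_i=0$ and $\sigma_i=1$. Changing $\sigma_i$ from $0$ to $1$ doubles the probability of a complete record at $u_i$. It multiplies the probability of every other type of record by at least $1-2a$.

For a weighting procedure, $t_i>0$ requires a complete record at $u_i$. On that event the likelihood ratio of the sample is at least $2(1-2a)^n\ge1.8$. Since $t_i\ge0$,
\[
3a+b_1\ge1.8\,(2a+b_0),\qquad\text{and hence}\qquad|b_0|+|b_1|\ge a/3 .
\]
Sum over $i$ and average over $\sigma$. For some $\sigma$, the signed measure $E\nu_n-\nu$ has total variation at least $(k-1)a/6\ge k/(240n)$. This measure is supported on $u_1,\dots,u_k$. The definition of $\theta$ therefore gives
\[
\sup_{f\in\F}|E\nu_nf-\nu f|\ge k\theta/(240n).
\]
Taking the supremum over $k$ and the points completes the proof.
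\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Alon, N., S. Ben-David, N. Cesa-Bianchi, and D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \textit{Journal of the ACM} 44, 615--631.
\item Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \textit{Journal of the Royal Statistical Society, Series B} 80, 597--623.
\item Bartlett, P. L., O. Bousquet, and S. Mendelson (2005). Local Rademacher complexities. \textit{Annals of Statistics} 33, 1497--1537.
\item Boucheron, S., G. Lugosi, and P. Massart (2013). \textit{Concentration Inequalities}. Oxford University Press.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \textit{Comptes Rendus Math\'ematique} 334, 495--500.
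\item Breslow, N. E., T. Lumley, C. M. Ballantyne, L. E. Chambless, and M. Kulich (2009). Improved Horvitz--Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. \textit{Statistics in Biosciences} 1, 32--49.
\item Cho, B., Y. Mukhin, K. Gan, and I. Malenica (2024). Kernel debiased plug-in estimation: simultaneous, automated debiasing without influence functions for many target parameters. \textit{Proceedings of the 41st International Conference on Machine Learning}.
\item Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \textit{Journal of the American Statistical Association} 87, 376--382.
\item Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
\item Hayakawa, S., T. Lyons, and H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \textit{Probability Theory and Related Fields} 185, 705--746.
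\item Ledoux, M. and M. Talagrand (1991). \textit{Probability in Banach Spaces}. Springer.
\item Liang, T., A. Rakhlin, and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \textit{Proceedings of the 28th Conference on Learning Theory}.
\item Lumley, T., P. A. Shaw, and J. Y. Dai (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. \textit{International Statistical Review} 79, 200--220.
\item Neumayer, S., M. Sch\"afer, and T. Ullrich (2026). Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and Analysis}, Lecture Notes in Mathematics 1206, 167--241. Springer.
\item Qiu, S., S. Gruber, P. A. Shaw, B. D. Williamson, and M. J. van der Laan (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.
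\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \textit{Journal of the American Statistical Association} 89, 846--866.
\item Rothvoss, T. (2017). Constructive discrepancy minimization for convex sets. \textit{SIAM Journal on Computing} 46, 224--234.
\item Smirnov, G. and R. Vershynin (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.
\item Spencer, J. (1985). Six standard deviations suffice. \textit{Transactions of the American Mathematical Society} 289, 679--706.
\item Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \textit{Biometrika} 97, 661--682.
\item van der Laan, M. J. and D. Rubin (2006). Targeted maximum likelihood learning. \textit{International Journal of Biostatistics} 2, Article 11.
\item Wang, Y. and J. R. Zubizarreta (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. \textit{Biometrika} 107, 93--105.
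\item Williamson, B. D., R. Zou, T. Lumley, B. E. Shepherd, and P. A. Shaw (2026). Marginal generalized raking with parametric working models. arXiv:2607.29629.
\item Zubizarreta, J. R. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \textit{Journal of the American Statistical Association} 110, 910--922.
\end{list}
}

\end{document}
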